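# Best Arm Identification in Sample-path Concave Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the identification of an $\epsilon$-best arm when the arms form a convex body in $\mathbb{R}^d$, the cost is a known convex function, and the reward is concave and $[0,1]$-valued on every sample path. No Lipschitz condition is assumed. In each round, the agent may observe the exact rewards of several arms on the same sample path. The following rates hold up to logarithmic factors, at constant confidence, for $\epsilon$ below a universal constant. With at most $m$ samples per round, $2\le m\le d$, the worst-case number of rounds is $(d+d^2/m^2)/\epsilon^2$. If also $\epsilon\le\sqrt d/m$, the worst-case total number of samples is $d^2/(m\epsilon^2)$. One policy attains both bounds. In particular, for $\epsilon\le1/\sqrt d$, a total of $d/\epsilon^2$ samples suffices on every convex body. This is the number of rounds needed in the worst case when the whole reward function is revealed. We also determine, up to logarithmic factors, the minimax regret of $m$-point bandit convex optimization with bounded losses and an oblivious adversary.**

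## I. Introduction

In best arm identification, an agent samples arms until it can name a nearly optimal one with a prescribed confidence. Classically, every sample uses fresh randomness. In many applications, however, several arms can be tried on the same customer, data point or simulation seed.

The starting point of this work is the model of Sri Prakash, Karamchandani and Moharir [1]. There, the arms have known costs and the rewards are monotone on every sample path. The agent decides how many arms to sample in each round, and pays for the total number of samples. Binary search recovers a whole reward vector, so this total exceeds the number of full-information rounds by only a logarithmic factor. A similar protocol for finitely many arms with unknown covariances is studied in [2].

We ask whether sampling can remain this cheap when an arm is a vector of $d$ design parameters. For example, a service provider may choose how much of each of $d$ resources to offer, with every customer having diminishing returns. Monotonicity is too weak here, since it leaves the rewards of exponentially many incomparable arms unrelated. We therefore require concavity on every sample path. There is no longer an analogue of binary search, and even one gradient costs $d+1$ samples. Computing a gradient in every round gives $\tilde O(d^2/\epsilon^2)$ samples, which is the best earlier bound we know for this class. Full information needs $\tilde\Theta(d/\epsilon^2)$ rounds in the worst case.

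The closest literature is on convex optimization with *multi-point feedback* [3]–[6], which assumes Lipschitz sample paths. On the Euclidean ball, two samples per round give the optimal total of $d/\epsilon^2$ samples [4], [5]. Using $m\le d$ samples per round then lowers the error by a factor of $\sqrt m$, and so does not lower the total [4]. For other norms, such as $\ell_\infty$, these analyses give $d^2/\epsilon^2$. Bounded functions on an arbitrary body form the standard class for one-point feedback [7], where at least order $d^2/\epsilon^2$ samples are needed [8]. Compressed sensing has been used to estimate gradients that are assumed to be sparse [9], and multi-point feedback for submodular sample paths is studied in [10].

### A. Our Contributions

The lower bounds below are for error probability at most $1/10$ and $\epsilon$ below a universal constant.

1) *Sequential feedback:* On every convex body, our policy uses $\tilde O\big((d/\epsilon^2+d^{3/2}/\epsilon)\log(1/\delta)\big)$ samples in expectation. The first term dominates when $\epsilon\le1/\sqrt d$. Conversely, every body has a cost for which $\tilde\Omega(d/\epsilon^2)$ samples are needed, once $\epsilon$ is below a constant times $1/\log^3d$.

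2) *At most $m$ samples per round:* For $2\le m\le d$ and constant confidence, the worst-case number of rounds is $\tilde\Theta((d+d^2/m^2)/\epsilon^2)$. The error thus falls like $1/m$ until $m=\sqrt d$, where it reaches the worst-case full-information rate. If $\epsilon\le\sqrt d/m$, the worst-case number of samples is $\tilde\Theta(d^2/(m\epsilon^2))$.

3) *Regret:* For $2\le m\le d$ and $T\ge d+d^2/m^2$, the minimax regret against an oblivious adversary, in the worst case over bodies, is $\tilde\Theta(\sqrt{dT}+d\sqrt T/m)$.

The main idea is that boundedness alone makes gradients compressible, in exactly the norm that governs continuous exponential weights [11]. In that norm, $k$ directional derivatives determine the gradient up to an error of $O(\log d/\sqrt k)$. We deduce this from an inequality of Bizeul and Klartag [12] and the low-$M^*$ estimate [13]. Randomized multilevel Monte Carlo [14], [15] then removes the bias while rarely using a large $k$.

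## II. Problem setup

The arms are the points of a known convex body $\mathcal A\subset\mathbb R^d$ (compact, with nonempty interior), where $d\ge2$. The cost $c:\mathcal A\to\mathbb R$ is known, continuous and convex. In round $t$, a random concave function $R^t:\mathcal A\to[0,1]$ is generated. These functions are i.i.d. with an unknown distribution. The utility of arm $x$ is $\mu(x)=\mathbb E[R^t(x)]-c(x)$, and $x$ is *$\epsilon$-best* if $\mu(x)\ge\sup\mu-\epsilon$.

For $\epsilon,\delta\in(0,1/2]$, a policy is *$(\epsilon,\delta)$-correct* if, for every reward distribution, it outputs an $\epsilon$-best arm with probability at least $1-\delta$. We consider two observation models.

(i) *Full information feedback:* The agent observes the function $R^t$.

(ii) *Sequential multi-arm feedback:* The agent selects one or more arms in turn, observes $R^t(x)$ for each selected $x$, and decides when to end the round. A policy has *cap $m$* if it never takes more than $m$ samples in a round.

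We write $\tau$ for the number of rounds and $\kappa$ for the total number of samples.

For upper bounds, we may discard the arms with $c(x)>\min c+1$, since they are worse than the cheapest arm. On the remaining convex body, the functions
$$f_t=(R^t-c+\min c+1)/2\tag{1}$$
are concave and $[0,1]$-valued. It suffices to maximize $\mathbb E f_t$ to within $\epsilon/2$.

Throughout, $|\cdot|$ is the Euclidean norm, and $G$ and $Z$ are standard Gaussian vectors in $\mathbb R^d$. The letters $C$ and $\gamma$ denote large and small positive universal constants, which may change from line to line. A tilde hides powers of $\log(d/\epsilon)$, or of $\log(dT)$ in regret bounds.

## III. Results

### A. Full information feedback

We first record the benchmark. The construction is classical; see [16].

**Theorem 1:** Let $\mathcal A=[-1,1]^d$, $c=0$ and $\epsilon\le\gamma$. Under either feedback model, every $(\epsilon,1/10)$-correct policy has $\mathbb E[\tau]\ge\gamma d/\epsilon^2$ for some reward distribution.

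*Proof:* Draw $\zeta$ uniformly from $\{\pm1\}^d$. Let $R(x)=(1+\xi x_I)/2$, where $I$ is a uniform coordinate and $\xi\in\{\pm1\}$ satisfies $\mathbb E[\xi\mid I,\zeta]=16\epsilon\zeta_I$. An $\epsilon$-best arm $x$ has $\langle\zeta,x\rangle/d\ge7/8$.

Stop the policy after at most $n=\gamma d/\epsilon^2$ rounds, and let $\hat x$ be its output. By Pinsker's inequality, flipping one $\zeta_i$ changes the law of the observations by at most $C\epsilon\sqrt{n/d}\le1/4$ in total variation. Hence $\mathbb E\langle\zeta,\hat x\rangle/d\le1/4$.

If $\mathbb E[\tau]\le n/10$ for every $\zeta$, then $\hat x$ is $\epsilon$-best with probability at least $0.8$. This gives $\mathbb E\langle\zeta,\hat x\rangle/d\ge0.7-0.2$, a contradiction. ■

### B. A geometric estimate

A random vector is *isotropic* if it has mean zero and identity covariance. We use three known facts.

**(F1)** There is a universal $\gamma_0\in(0,1)$ such that every isotropic log-concave $Y$ satisfies $\log\mathbb Ee^{\langle\theta,Y\rangle}\le C|\theta|^2$ for $|\theta|\le\gamma_0$, and $\mathbb E\max\{\langle u,Y\rangle,0\}\ge\gamma_0$ for $|u|=1$. Both follow from Borell's lemma [17].

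**(F2)** If $Y$ is log-concave in $\mathbb R^d$ with covariance $A$, then $\operatorname{Var}\psi(Y)\le C\log d\,\|A\|_{\rm op}\,\mathbb E|\nabla\psi(Y)|^2$ for all smooth $\psi$ [18].

**(F3)** If $Y$ is isotropic and log-concave in $\mathbb R^d$, then $\mathbb E_G\big(\mathbb E_Y|\langle G,Y\rangle|^d\big)^{1/d}\le Cd\log^2d$ [19].

Call a convex body $\mathcal K$ *normalized* if it supports an isotropic log-concave distribution. By (F1), such a body contains the ball of radius $\gamma_0$ about the origin. Its gauge $\|y\|_{\mathcal K}=\inf\{a>0:y\in a\mathcal K\}$ is therefore convex and $(1/\gamma_0)$-Lipschitz.

The next estimate is due to Bizeul and Klartag [12]. We include a proof of the form that we need.

**Lemma 1:** If $\mathcal K$ is normalized, then $\mathbb E\|G\|_{\mathcal K}\le C\log d$.

*Proof:* Apply stochastic localization [20], [21] to the isotropic distribution on $\mathcal K$. This gives random log-concave distributions on $\mathcal K$, indexed by $r\ge0$. Their means $a_r$ and covariances $A_r$ satisfy $a_0=0$, $A_0=I$ and
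$$da_r=A_r\,dW_r,\qquad dA_r=\sum_iM_{i,r}\,dW_{i,r}-A_r^2\,dr.$$
Here $W$ is a Brownian motion, $M_{i,r}=\mathbb E[\bar Y_i\bar Y\bar Y^\top]$, and $\bar Y$ is a centered sample from the distribution at time $r$.

Let $r_*$ be the first time that $\|A_r-I\|_{\rm op}=1/2$. For $r\le r_*$ and $|u|=1$, put $Q=\sum_iu_iM_{i,r}$. By symmetry of the third moments, Cauchy–Schwarz and (F2),
$$\sum_i|M_{i,r}u|^2=\|Q\|_{\rm F}^2=\mathbb E\big[\langle u,\bar Y\rangle\,\bar Y^\top Q\bar Y\big]\le C\sqrt{\log d}\,\|Q\|_{\rm F}.$$
Thus $\sum_iM_{i,r}^2\preceq vI$ with $v=C\log d$.

Let $N_r$ be the martingale part of $A_r-I$, stopped at $r_*$. The second derivative of $\operatorname{tr}e^N$ in a symmetric direction $M$ is at most $\operatorname{tr}(e^NM^2)$. So, by Itô's formula, $e^{-z^2vr/2}\operatorname{tr}e^{zN_r}$ is a supermartingale for every real $z$. Take $r_0=\gamma/\log^2d\le1/9$. The drift of $A_r$ up to time $r_0\wedge r_*$ has norm at most $1/4$. For small $\gamma$, the maximal inequality then gives
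$$\mathbb P(r_*\le r_0)\le\mathbb P\Big(\sup_{r\le r_0}\|N_r\|_{\rm op}\ge\tfrac14\Big)\le2d\,e^{-1/(32vr_0)}\le1/d.$$

Define $X_r=a_{r\wedge r_*}+W_r-W_{r\wedge r_*}$. Since $a_r\in\mathcal K$,
$$\mathbb E\|X_{r_0}\|_{\mathcal K}\le1+\gamma_0^{-1}\sqrt{d\,r_0\,\mathbb P(r_*\le r_0)}\le C.$$
Also, $dX_r=\tilde A_r\,dW_r$ with $\tilde A_r\succeq I/2$. The function $F(r,x)=\mathbb E\|x+\frac12\sqrt{r_0-r}\,G\|_{\mathcal K}$ is convex and Lipschitz in $x$, and solves $\partial_rF+\frac18\Delta F=0$. The drift of $F(r,X_r)$ is therefore $\frac12\operatorname{tr}[(\tilde A_r^2-I/4)\nabla^2F]\ge0$. It follows that
$$\tfrac12\sqrt{r_0}\,\mathbb E\|G\|_{\mathcal K}=F(0,0)\le\mathbb E\|X_{r_0}\|_{\mathcal K}\le C.\qquad■$$

### C. Sequential multi-arm feedback: lower bounds

**Theorem 2:** Let $\ell=\log(d/\epsilon)$.

(a) Let $\mathcal A$ be any convex body and let $\epsilon\le\gamma/\log^3d$. There is a convex quadratic cost such that every $(\epsilon,1/10)$-correct policy has, for some reward distribution,
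$$\mathbb E[\kappa]\ge\frac{\gamma d}{\epsilon^2\,\ell\log^6d}.$$

(b) Let $1\le m\le d$ and $\epsilon\le\gamma$. There are a convex body and a convex quadratic cost such that every $(\epsilon,1/10)$-correct policy with cap $m$ has, for some reward distribution,
$$\mathbb E[\kappa]\ge\frac{\gamma d^2}{m\,\epsilon^2\ell^2},\qquad\mathbb E[\tau]\ge\frac{\gamma d^2}{m^2\epsilon^2\ell^2}.$$

Both parts use affine rewards whose noise appears Gaussian to the agent. Write $\omega(z)=\max_{x\in\mathcal A}|\langle z,x\rangle|$ and $\gamma_1=1/1200$.

**Lemma 2:** For $\rho,\sigma>0$, set
$$\alpha=\frac{2\epsilon}{\gamma_1\rho d},\qquad n=\frac{d\sigma^2}{2\alpha^2}=\frac{\gamma_1^2\,d\,(\rho\sigma d)^2}{8\epsilon^2}.$$
Suppose that the following hold for some random vector $\Xi$.

1. $\mathbb E\Xi=0$, and $\omega(\Xi)\le1/4$ almost surely.
2. With probability at least $0.8$, both $\rho Z\in\mathcal A$ and $\alpha\,\omega(Z)\le1/4$.
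3. For every permitted rule for choosing arms $x$ within one round, the answer sequences $\langle\Xi,x\rangle$ and $\langle\sigma G,x\rangle$ have laws within $1/(10n)$ in total variation.

Then, for the cost $c(x)=\alpha|x|^2/(2\rho)$, every $(\epsilon,1/10)$-correct policy has $\mathbb E[\kappa]\ge n/10$ for some reward distribution.

*Proof:* Suppose not. Draw $Z$ once, and let $R^t(x)=\frac12+\langle\alpha Z+\Xi_t,x\rangle$ with independent copies $\Xi_t$ of $\Xi$. On the event in condition 2 this is a valid instance, and
$$\sup\mu-\mu(x)=\frac{\alpha}{2\rho}|x-\rho Z|^2.$$
Stop the policy before it exceeds $n$ samples, and define its behavior arbitrarily on invalid observations. With probability at least $0.8\cdot0.8$, its output $\hat x$ satisfies
$$|\hat x/\rho-Z|^2\le\gamma_1d.\tag{2}$$
Now replace each $\Xi_t$ by $\sigma G_t$. Condition on $Z$ and apply condition 3 round by round. This shows that (2) still has probability at least $0.54$.

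In the Gaussian model, orthonormalize the arms sampled within each round, and drop the linearly dependent ones. Each observation becomes $\alpha\langle Z,u\rangle+\sigma\xi$. Here the unit vector $u$ is determined by the past, and $\xi$ is standard normal and independent of $Z$ and the past. The posterior of $Z$ is therefore Gaussian with precision matrix $I+(\alpha/\sigma)^2\sum uu^\top$.

The second term has trace at most $d/2$. So the posterior variance is at least $1/2$ in $k=\lceil d/2\rceil$ eigendirections, and the marginal density on their span is at most $\pi^{-k/2}$. A $k$-dimensional ball of radius $\sqrt{\gamma_1d}$ has volume at most $(4\pi e\gamma_1)^{k/2}$. Thus (2) has probability at most $(4e\gamma_1)^{k/2}<0.1$, a contradiction. ■

*Proof of Theorem 2:* (a) After an affine change of coordinates, a uniform point $Y$ of $\mathcal A$ is isotropic. By Lemma 1, $\mathbb P(\rho Z\in\mathcal A)\ge0.9$ for $\rho=\gamma/\log d$.

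If $x_0$ attains $\omega(z)$, then $|\langle z,x\rangle|\ge\omega(z)/2$ on $\frac34x_0+\frac14\mathcal A$, a set of relative volume $4^{-d}$. Hence $\omega(z)\le8(\mathbb E|\langle z,Y\rangle|^d)^{1/d}$, and (F3) gives $\mathbb E\omega(Z)\le Cd\log^2d$. Since $\alpha\,\mathbb E\omega(Z)\le C\epsilon\log^3d$, condition 2 follows from Markov's inequality.

Take $\sigma=\gamma/(d\log^2d\,\sqrt\ell)$ and $\Xi=\sigma G\,\mathbf 1\{\omega(\sigma G)\le1/4\}$. Condition 1 holds by symmetry. Gaussian concentration gives $\mathbb P(\omega(G)>u\,\mathbb E\omega(G))\le2e^{-u^2/C}$. For small $\gamma$, this yields $\mathbb P(\Xi\ne\sigma G)\le\epsilon^2/(10d)\le1/(10n)$. Lemma 2 now gives the claim.

(b) We replace the Gaussian by a finite set of points that $m$ samples cannot distinguish from it. This allows much more noise. The body is a random polytope in the spirit of Gluskin [22], intersected with a ball.

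Let $N=\lceil e^{C_0m\ell}\rceil$ for a large constant $C_0$, and draw $v_1,\dots,v_N$ independently from $\mathcal N(0,I_d)$. The sets defined by one quadratic inequality have VC dimension $O(d^2)$. By the VC uniform convergence bound [23, Thm. 8.3.23] and Gaussian concentration, we can fix the points so that
$$\max_j|v_j|\le C\sqrt{d\ell},\qquad|\mathbb P(V\in S)-\mathbb P(G\in S)|\le Cd/\sqrt N\tag{3}$$
for all such sets $S$, where $V$ is uniform on $\{\pm v_j\}$. Let $X=V+G'/\sqrt d$, with $G'$ an independent standard Gaussian vector.

Consider any rule making at most $m$ adaptive linear measurements of $X$. We may assume that it is deterministic and measures exactly $m$ orthonormal directions. Let $U(y)$ be the $d\times m$ matrix of directions used when the answers are $y\in\mathbb R^m$. Let $\varphi\le d^{m/2}$ be the density of $\mathcal N(0,I_m/d)$. Conditioning on $V$ shows that the answers have density
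$$q(y)=\mathbb E\,\varphi\big(y-U(y)^\top V\big).$$
Replacing $V$ by $G$ gives the density $q_0$ of $\mathcal N(0,(1+1/d)I_m)$. This is the law of the answers for the vector $\sqrt{1+1/d}\,G$.

For fixed $y$, each superlevel set of $v\mapsto\varphi(y-U(y)^\top v)$ is defined by a quadratic inequality. Integrating (3) over the levels gives $|q-q_0|\le Cd^{m/2+1}/\sqrt N$ everywhere. The mass of $q_0$ outside $[-C\sqrt\ell,C\sqrt\ell]^m$ is at most $e^{-2\ell}/40$. So, for large $C_0$,
$$\int(q_0-q)_+\le\frac{e^{-2\ell}}{40}+(2C\sqrt\ell)^m\,\frac{Cd^{m/2+1}}{\sqrt N}\le\frac{\epsilon^2}{20d^2}.\tag{4}$$

Now define
$$\mathcal A=\Big\{x:\ |x|\le C_1\sqrt d,\ \ \max_j|\langle v_j,x\rangle|\le C_1\ell\sqrt{dm}\Big\}.$$
By (3), $\mathbb E\max_j|\langle v_j,Z\rangle|\le C\sqrt{d\ell\log N}\le C\ell\sqrt{dm}$. Hence $\mathbb P(Z\in\mathcal A)\ge0.8$ for a large constant $C_1$. Take $\rho=1$. For $Z\in\mathcal A$ and $\epsilon\le\gamma$, we have $\alpha\,\omega(Z)\le2C_1^2\epsilon/\gamma_1\le1/4$. This is condition 2.

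Finally, take
$$\sigma=\frac{\gamma}{\ell\sqrt{dm}},\qquad\Xi=\frac{\sigma}{\sqrt{1+1/d}}\Big(V+\frac{G'}{\sqrt d}\,\mathbf 1\{|G'|\le C\sqrt{d\ell}\}\Big),$$
with $C$ chosen so that the truncation has probability at most $\epsilon^2/(20d^2)$. For small $\gamma$, condition 1 follows from symmetry and the definition of $\mathcal A$. Condition 3 follows from (4), because $n\le d^2/\epsilon^2$. Lemma 2 gives the bound on $\kappa$, and $\tau\ge\kappa/m$. ■

### D. Sequential multi-arm feedback: a policy

Fix integers $2\le m\le d\le T$, and put
$$\lambda=\log(dT),\qquad\nu=1+d/m^2.$$
We first estimate the gradient of one concave function $\phi:\mathcal K\to[0,1]$ on a normalized body. Define
$$B=\{g:\langle g,y\rangle\ge-2\text{ for all }y\in\mathcal K\}.$$
This set is compact, and its elements have norm at most $2/\gamma_0$.

If $|w|\le\gamma_0/2$, every supergradient $g$ of $\phi$ at $w$ belongs to $B$. Indeed, concavity gives $\langle g,y-w\rangle\ge-1$ for all $y\in\mathcal K$. Taking $y=2w$ gives $\langle g,w\rangle\ge-1$, and we add the two inequalities. In particular, $\phi$ is $C$-Lipschitz on the ball of radius $\gamma_0/2$.

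**Lemma 3:** For every $1\le k\le d$ there is a list $\mathcal U$ of $k$ unit vectors, depending only on $\mathcal K$ and $k$, such that for all $g,g'\in B$,
$$|g-g'|\le\frac{C\log d}{\sqrt k}+C\sqrt d\,\max_{u\in\mathcal U}|\langle u,g-g'\rangle|.$$

*Proof:* By polarity, $\sup_{g\in B}\langle g,z\rangle=2\|-z\|_{\mathcal K}$. Let $A$ be a $k\times d$ standard Gaussian matrix. The matrix deviation inequality [23, Thm. 9.1.1] and Lemma 1 give
$$\mathbb E\sup_{v\in B-B}\big||Av|-\sqrt k\,|v|\big|\le C\,\mathbb E\sup_{v\in B-B}|\langle G,v\rangle|\le C\log d.$$
By Markov's inequality, some realization satisfies both $\|A\|_{\rm F}^2\le4kd$ and $\sqrt k\,|v|\le|Av|+C\log d$ on $B-B$. Let $\mathcal U$ consist of its normalized rows, and use $|Av|\le\|A\|_{\rm F}\max_{u\in\mathcal U}|\langle u,v\rangle|$. ■

After enlarging $C$, we may take the first valid list from a fixed countable dense family, so the choice is measurable.

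Algorithm 1 defines increasingly accurate reconstructions $g_1,\dots,g_J$ of the gradient, followed by a nearly unbiased estimate $g_{J+1}$. It computes only a random selection of their successive differences. Let $k=2^J$ be the largest power of two with $2k\le m$, and set
$$s=\frac dm+\frac d{\sqrt T},\quad\beta=\frac{\gamma_0}{4T^2},\quad h=\frac{\beta}{(dT)^{20}},\quad b=C_2\lambda^{3/2}\Big(\sqrt\nu+\sqrt{T/d}\Big),$$
where $C_2$ is a large constant.

> **Algorithm 1: GetGradient$(\mathcal K,\phi)$**
>
> 1. Draw $w$ uniformly from the ball of radius $\beta$, and sample $\phi(w)$. For a unit vector $u$, write $D_w(u)=(\phi(w+hu)-\phi(w))/h$.
> 2. Let $g_0=0$. For $1\le j\le J$, let $\mathcal U_j$ be the list of $2^{j-1}$ directions from Lemma 3. Define $g_j$ as the lexicographically first minimizer of $\max_{u\in\mathcal U_j}|\langle u,v\rangle-D_w(u)|$ over $v\in B$.
> 3. Draw a uniformly random orthonormal system $e_1,\dots,e_k$, and define $g_{J+1}=g_J+\frac dk\sum_{i=1}^k\big(D_w(e_i)-\langle g_J,e_i\rangle\big)e_i$.
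> 4. For $1\le j\le J+1$, independently draw $I_j\sim\mathrm{Ber}(\pi_j)$, where $\pi_j=\min\{1,s/2^j\}$.
> 5. Take only the samples needed to compute $\tilde g=\sum_{j=1}^{J+1}(I_j/\pi_j)(g_j-g_{j-1})$.
> 6. Return $\hat g=\tilde g\,\mathbf 1\{|\tilde g|\le b\}$.

The sampled points do not depend on the answers, so all samples of a round can be taken in parallel.

**Lemma 4:** Algorithm 1 takes at most $m$ samples, and at most $C\lambda s$ in expectation. Its output satisfies $|\hat g|\le b$, $\mathbb E|\hat g|^2\le C\lambda^3\nu$, and
$$\langle\mathbb E\hat g,y\rangle\ge\phi(y)-\phi(0)-C(1+|y|)/T^2\quad\text{for all }y\in\mathcal K.\tag{5}$$

*Proof:* There are $2k-1$ directions in all, so at most $2k\le m$ samples are taken. The difference $\Delta_j=g_j-g_{j-1}$ requires at most $2^j$ directions. The expected number of samples is thus at most $1+\sum_j\pi_j2^j\le C\lambda s$.

*Finite differences.* The gradient $g=\nabla\phi(w)$ exists almost surely and lies in $B$. By concavity,
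$$D_w(u)\le\langle g,u\rangle\le D_{w-hu}(u).$$
The difference quotients are bounded by $C$, and the laws of $w$ and $w-hu$ are within $dh/\beta$ in total variation. Hence $\mathbb E|D_w(u)-\langle g,u\rangle|\le Cdh/\beta$ for every direction $u$ independent of $w$. Let $E$ be the largest such error over all $2k-1$ directions, sampled or not. Then $\mathbb E[E]\le Cd^2(dT)^{-20}$.

Since $g$ is feasible in step 2, Lemma 3 gives
$$|g_j-g|\le C\lambda2^{-j/2}+C\sqrt d\,E,\qquad0\le j\le J,$$
where the case $j=0$ uses $|g|\le C$. If $P$ is the projection onto the span of the $e_i$, then
$$\Big|\Delta_{J+1}-\frac dkP(g-g_J)\Big|\le dE.$$
The matrix $P$ is independent of $(g,g_J)$, and $\mathbb EP=(k/d)I$. The sum in step 5 telescopes in expectation, so
$$|\mathbb E\tilde g-\mathbb Eg|=|\mathbb Eg_{J+1}-\mathbb Eg|\le d\,\mathbb E[E].\tag{6}$$

*Size of the estimate.* Let $\mathcal E$ be the event that $E\le d^{-2}$ and $|P(g-g_J)|\le C\sqrt{k\lambda/d}\,|g-g_J|$. It is independent of the coins $I_j$. By Markov's inequality and concentration on the sphere, $\mathbb P(\mathcal E^c)\le C(dT)^{-10}$. On $\mathcal E$, using $k>m/4$,
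$$|\Delta_j|\le C\lambda2^{-j/2}\ \ (j\le J),\qquad|\Delta_{J+1}|\le C\lambda^{3/2}\frac{\sqrt d}m,\qquad|g_{J+1}|\le C\lambda^{3/2}\sqrt\nu.$$

Write $\tilde g=g_{J+1}+\sum_j(I_j/\pi_j-1)\Delta_j$. The coefficients are independent and centered. The $j$-th has absolute value and variance at most $2^j/s$. So, on $\mathcal E$,
$$|\tilde g|\le|g_{J+1}|+\sum_j\frac{2^j}s|\Delta_j|\le C\lambda^{3/2}\Big(\sqrt\nu+\frac{\sqrt d}s\Big)\le b,$$
because $s\ge d/\sqrt T$. Averaging over the coins, still on $\mathcal E$,
$$\mathbb E_I|\tilde g|^2\le|g_{J+1}|^2+\sum_j\frac{2^j}s|\Delta_j|^2\le C\lambda^3\Big(\nu+\frac1s+\frac d{ms}\Big)\le C\lambda^3\nu,$$
because $s\ge d/m\ge1$.

We always have $|\tilde g|\le Cd^2$. Hence $\mathcal E^c$ contributes at most $C$ to the second moment, and step 6 changes the mean by at most $C/T^2$. Together with (6), this gives $|\mathbb E\hat g-\mathbb Eg|\le C/T^2$. Finally,
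$$\langle g,y\rangle\ge\phi(y)-\phi(w)+\langle g,w\rangle\ge\phi(y)-\phi(0)-C\beta,$$
and (5) follows. ■

We now use this estimate in continuous exponential weights. The weights are log-concave, so whitening them produces a normalized body in every round.

> **Algorithm 2: Exponential weights with compressed gradients**
>
> Set $\eta=\gamma\lambda^{-3/2}\sqrt{d/(\nu T)}$ and $\theta_1=0$. For $t=1,\dots,T$:
>
> 1. Let $x_t$ and $\Sigma_t$ be the mean and covariance of the density $p_t(x)\propto e^{\langle\theta_t,x\rangle}$ on $\mathcal A$.
> 2. Let $\mathcal K_t=\Sigma_t^{-1/2}(\mathcal A-x_t)$ and $\phi_t(y)=f_t(x_t+\Sigma_t^{1/2}y)$.
> 3. Compute $\hat g_t=\text{GetGradient}(\mathcal K_t,\phi_t)$.
> 4. Set $\theta_{t+1}=\theta_t+\eta\,\Sigma_t^{-1/2}\hat g_t$.
>
> Return $\bar x=\frac1T\sum_tx_t$.

Let $S_t$ be the set of arms sampled in round $t$. We define regret by charging the agent for the worst of them:
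$$\mathrm{Reg}_T=\sup_{x\in\mathcal A}\sum_{t=1}^Tf_t(x)-\mathbb E\sum_{t=1}^T\min_{x\in S_t}f_t(x).$$

**Theorem 3:** Let $2\le m\le d\le T$. For every convex body $\mathcal A$ and every fixed sequence of concave functions $f_t:\mathcal A\to[0,1]$, Algorithm 2 has cap $m$, takes at most $C\lambda(d/m+d/\sqrt T)$ samples per round in expectation, and satisfies
$$\mathrm{Reg}_T\le C\lambda^{5/2}\sqrt{(d+d^2/m^2)\,T}.$$
The same bound holds with $f_t(x_t)$ in place of $\min_{x\in S_t}f_t(x)$.

*Proof:* The sample counts are those of Lemma 4. Since $T\ge d$, a small $\gamma$ ensures that $\eta\le1$ and $\eta b\le\gamma_0$.

Fix $x\in\mathcal A$. Let $q$ be uniform on $(1-1/T)x+\mathcal A/T$, and let $z$ be its mean. Concavity gives $f_t(z)\ge f_t(x)-1/T$. Let $H_t=D(q\|p_t)$ be the KL divergence, so that $H_1=d\log T$. Put $z_t=\Sigma_t^{-1/2}(z-x_t)\in\mathcal K_t$, and let $\Lambda_t$ be the log-moment generating function of $\Sigma_t^{-1/2}(Y-x_t)$ for $Y\sim p_t$. The update rule gives
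$$H_{t+1}=H_t-\eta\langle\hat g_t,z_t\rangle+\Lambda_t(\eta\hat g_t).\tag{7}$$
By (F1), the last term is at most $C\eta^2|\hat g_t|^2$.

The variational formula for KL divergence gives $\langle\theta,z_t\rangle\le H_t+\Lambda_t(\theta)$ for all $\theta$. Taking $|\theta|=\gamma_0$ yields $|z_t|\le C(1+H_t)$. In particular, by (7), each $H_t$ is a bounded random variable.

Let $a_t=\mathbb E[f_t(z)-f_t(x_t)]\in[-1,1]$. Apply Lemma 4 in (7), conditionally on the past. Since $\eta^2\lambda^3\nu\le d/T$,
$$\mathbb EH_{t+1}\le\mathbb EH_t-\eta a_t+\frac{Cd}T+\frac{C(1+\mathbb EH_t)}{T^2}.\tag{8}$$
This first implies $\mathbb EH_{t+1}\le(1+C/T^2)\mathbb EH_t+C$, and hence $\mathbb EH_t\le C(d\lambda+T)$ for $t\le T$. Summing (8) and using $H_{T+1}\ge0$ then gives $\eta\sum_ta_t\le Cd\lambda$. Therefore
$$\sum_t\mathbb E[f_t(x)-f_t(x_t)]\le1+Cd\lambda/\eta\le C\lambda^{5/2}\sqrt{\nu dT}.$$
Every sampled arm lies within $2\beta$ of the origin in the coordinates of $\mathcal K_t$. Its value is thus at least $f_t(x_t)-C/T^2$, which gives the bound on $\mathrm{Reg}_T$. ■

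**Theorem 4:** Let $2\le m\le d$. For every convex body and every continuous convex cost, there is an $(\epsilon,\delta)$-correct policy with cap $m$ such that
$$\tau=\tilde O\Big(\frac{d+d^2/m^2}{\epsilon^2}\log\frac1\delta\Big),\qquad\mathbb E[\kappa]=\tilde O\Big(\Big(\frac{d^2}{m\epsilon^2}+\frac{d^{3/2}}\epsilon\Big)\log\frac1\delta\Big).$$

*Proof:* Run Algorithm 2 on the functions (1), and let $f=\mathbb Ef_t$. The point $x_t$ is independent of $f_t$. So Theorem 3 and concavity give $\sup f-\mathbb Ef(\bar x)\le\epsilon/16$ for some $T=\tilde O(\nu d/\epsilon^2)$.

If $m\le\sqrt d$, this run takes at most $mT=\tilde O(d^2/(m\epsilon^2))$ samples. Otherwise $\nu\le2$, and its expected number of samples is
$$\tilde O(dT/m+d\sqrt T)=\tilde O\big(d^2/(m\epsilon^2)+d^{3/2}/\epsilon\big).$$

Make $2M$ independent runs, with $M=\lceil4\log(2/\delta)\rceil$. Each output is within $\epsilon/4$ of $\sup f$ with probability at least $3/4$. By Hoeffding's inequality, at least $M$ outputs have this property, except with probability $\delta/2$.

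Estimate $f$ at each output from $n_0=\lceil C/\epsilon^2\rceil$ samples, each taken in a fresh round. Except with probability $2\cdot4^Me^{-Mn_0\epsilon^2/32}\le\delta/2$, every set of $M$ outputs has average estimate within $\epsilon/8$ of its average true value. Return the centroid of the $M$ outputs with the highest estimates. By concavity, its value is at least $\sup f-\epsilon/2$, so it is $\epsilon$-best. ■

**Corollary 1:** Let $2\le m\le d$ and $T\ge\nu d$. In the worst case over convex bodies, the minimax value of $\mathrm{Reg}_T$ for policies with cap $m$ lies between $\gamma\lambda^{-1}\sqrt{\nu dT}$ and $C\lambda^{5/2}\sqrt{\nu dT}$.

*Proof:* The upper bound is Theorem 3. Let $\epsilon=\gamma'\lambda^{-1}\sqrt{\nu d/T}$, and suppose that every body admits a policy with regret at most $\epsilon T/20$. Run it on (1), and output the average of the first arms sampled in the $T$ rounds. By concavity and Markov's inequality, this is $(\epsilon,1/10)$-correct.

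Theorems 1 and 2(b) then require
$$T\ge\frac{\gamma\nu d}{\epsilon^2\ell^2}=\frac{\gamma\lambda^2}{(\gamma'\ell)^2}\,T.$$
Since $\ell\le2\lambda+\log(1/\gamma')$, this fails for a small enough constant $\gamma'$. ■

## IV. Discussion

At constant confidence and up to logarithmic factors, Theorems 1 and 2 show that the number of rounds in Theorem 4 is worst-case optimal for all $\epsilon\le\gamma$. The number of samples is also optimal when $\epsilon\le\sqrt d/m$. For $\epsilon\le\gamma/\sqrt d$, the choice $m=d$ matches Theorem 2(a). In that range the sample complexity, in the worst case over costs and rewards, is $\tilde\Theta(d/\epsilon^2)$ on every convex body.

The freedom in [1] to vary the number of samples between rounds is essential. For $d\ge4$, take the product of the instances in Theorem 1 and Theorem 2(b), each of dimension about $d/2$, with the second built for cap $\lfloor\sqrt d\rfloor$. A correct policy for the product solves each factor. If it takes exactly $m$ samples in every round, it needs $\tilde\Omega(d^{3/2}/\epsilon^2)$ samples. The second factor forces this when $m\le\sqrt d$, and the first does so when $m>\sqrt d$.

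We do not know whether the term $d^{3/2}/\epsilon$ in Theorem 4 can be removed when $\epsilon>\sqrt d/m$. Our policy also relies on exact rewards at nearby arms within a round, and we have not analyzed its running time.
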